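# Learning Without a Common Clock: Convergence in Stochastic Routing Games and Exact Rates for Convex Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider N populations that run stochastic mirror descent in a routing game, or in any game with a differentiable convex potential, with no relation between their learning rates. We prove that play converges almost surely to the equilibrium set whenever each population's rates satisfy the usual conditions for learning alone. The rates may be random, may vanish for arbitrarily long periods, and may change their relative order infinitely often.**

**We then determine the cost of this freedom. Call a round a period in which every population accumulates one unit of learning rate. For smooth convex potentials and exact losses, the worst-case number of rounds needed to reach accuracy ε is $\Theta(\varepsilon^{-q_{N-2}})$, where $q_0=1$ and $q_k=2^k/(1+q_{k-1})$. The classical $1/\varepsilon$ bound thus holds for at most three populations, and the exponent grows like $2^{N/2}$. The same law governs exact block coordinate minimization in arbitrary order.**

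## I. INTRODUCTION

In a routing game, selfish users send flow through a network whose edges slow down as they fill up. Wardrop [20] described its equilibria, and Beckmann et al. [3] identified them with the minimizers of a convex potential. An equilibrium is a credible prediction only if users can find it by reacting to the delays they observe. They do so without a common clock: some revise their routes daily, others rarely, and who is faster changes over time.

Krichene, Krichene, Dong and Bayen [13] modeled such heterogeneity by giving each population its own mirror descent algorithm and learning rates $(\eta^m_t)$. They proved almost sure convergence when all rates coincide, and convergence in expectation when $\eta_t^m=\theta_mt^{-\alpha_m}$. Related results also tie the rates together. Mertikopoulos and Zhou [15] use a common sequence, and Chen and Lu [7] use fixed ratios. Asynchronous stochastic approximation assumes comparable update frequencies [5], [18], [21], while multiple time scale analysis assumes a fixed ordering of speeds [6], [14]. Ghosh [8] treats constant player-specific speeds, and points out that time-varying ratios can destroy convergence in concave games.

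In deterministic optimization, Kiwiel [11] proved convergence of dual coordinate ascent in arbitrary order. Block coordinate descent has error $\mathcal O(1/K)$ after $K$ cycles [2], [10]. This extends to rounds of bounded length, with a constant that grows with that length [9], and so gives no bound for general schedules.

In this article, we remove all relations between the rates. Theorem 1 shows that almost sure convergence still holds in every routing game with continuous nondecreasing costs. Theorems 2 and 3 give matching bounds on the number of rounds, uniformly in the dimension and in the length of the rounds:

| Populations $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Exponent of $1/\varepsilon$ | 1 | 1 | 2 | 8/3 | 48/11 | 352/59 |

Both convergence proofs use induction to show that the loss vector cannot change unless the potential falls. Induction on the number of active operators goes back to Amemiya and Ando [1]. The lower bound is related in spirit to products of projections that turn a vector while barely shortening it [12], although the construction is different. We also use the ODE method [4] and smooth convex interpolation [19].

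Section II defines the model, and Section III isolates what we need from a single population. Section IV proves convergence and the upper bound. Section V constructs the worst-case examples.

## II. THE ROUTING GAME AND THE LEARNING MODEL

Population $m\in\mathcal M=\{1,\dots,N\}$ divides a mass $R_m$ among finitely many paths, so its strategy $x_m$ lies in a scaled simplex $\mathcal X_m$. Edge $e$ carries a flow $M_ex$, linear in $x$, and has a continuous nondecreasing cost $c_e$. The vector $\ell_m(x)$ lists the costs of the paths of population $m$. All norms are Euclidean.

### A. Equilibria and the potential

Extend each $c_e$ by constants outside the feasible range. Then $f(x)=\sum_e\int_0^{M_ex}c_e(u)\,du$ is convex and continuously differentiable on the whole space, and $\nabla f=\ell$.

We use nothing else about the game. From now on, each $\mathcal X_m$ is a compact convex set in a Euclidean space, $\mathcal X=\times_m\mathcal X_m\subset\mathbb R^d$, $f$ is any convex $C^1$ function on $\mathbb R^d$, and $\ell=\nabla f$. The equilibria form the set $\mathcal X^\star$ of minimizers of $f$ on $\mathcal X$, with value $f^\star$. The *gap* of population $m$ is
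$$\Gamma_m(x)=\max_{y\in\mathcal X_m}\langle \ell_m(x),x_m-y\rangle .$$
By convexity,
$$f(x)-f^\star\le\sum_m\Gamma_m(x).\tag{1}$$

### B. Learning model

Write $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. A superscript $(t)$ on $f$, $\ell$ or $\Gamma_m$ denotes evaluation at $x^{(t)}$. We use the dynamics of [13], with general learning rates.

**Algorithm 1** (Distributed Stochastic Mirror Descent, DSMD). Starting from a fixed $x^{(1)}$, each population observes $\hat\ell_m^{(t)}=\ell_m^{(t)}+\xi_m^{(t)}$ and sets
$$x_m^{(t+1)}=\arg\min_{y\in\mathcal X_m}\ \eta_t^m\langle\hat\ell_m^{(t)},y\rangle+D_{\psi_m}(y,x_m^{(t)}).\tag{2}$$

The noise is adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[\xi^{(t)}|\mathcal F_{t-1}]=0$. The rates $\eta_t^m\ge0$ are $\mathcal F_{t-1}$-measurable. A population whose rate is zero does not move.

*Assumption 1:* Each population is of one of two types.

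- *Regular:* on $\mathcal X_m$, the function $\psi_m$ is $\mu$-strongly convex and $\nabla\psi_m$ is $\Lambda$-Lipschitz.
- *Entropic:* $\mathcal X_m$ is a scaled simplex, $\psi_m(y)=\sum_i y_i\ln y_i$, and $x_m^{(1)}$ has positive entries.

The first type includes projected gradient descent and the regularized entropy of [13]. The second is the exponential weights algorithm.

## III. DISTRIBUTED STOCHASTIC MIRROR DESCENT ON INDIVIDUAL CLOCKS

### A. Stochastic assumptions

*Assumption 2:* For each $m$, almost surely $\sum_t\eta^m_t=\infty$, and one of the following holds almost surely:

(i) $\sum_t(\eta_t^m)^2\big(1+\mathbb E[\|\xi_m^{(t)}\|^2|\mathcal F_{t-1}]\big)<\infty$;

(ii) $\eta_t^m\ln t\to0$, and $\mathbb E[\exp(\|\xi_m^{(t)}\|^2/\sigma^2)|\mathcal F_{t-1}]\le2$ for a constant $\sigma$.

Each condition concerns a single population. Under bounded conditional variance, for example, a population may update on any infinite set of days of its choosing, with rate $1/n$ at its $n$th update. Under sub-Gaussian noise, all rates $\theta_mt^{-\alpha_m}$ with $\alpha_m\in(0,1]$ are allowed.

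*Lemma 1:* Almost surely, for each $m$ and each $T>0$, the sums
$$\sum_{r=s}^{t-1}\eta^m_r\xi_m^{(r)},\qquad \sum_{r=s}^{t-1}\eta^m_r\langle\xi_m^{(r)},x_m^{(r)}\rangle,\qquad \sum_{r=s}^{t-1}(\eta^m_r)^2\|\hat\ell_m^{(r)}\|^2$$
tend to $0$ as $s\to\infty$, uniformly over all $t$ with $\sum_{r=s}^{t-1}\eta_r^m\le T$.

Until the end of Section IV-A, fix a realization on which Assumption 2 and Lemma 1 hold. Strong convexity of $\psi_m$ then gives $x^{(t+1)}-x^{(t)}\to0$.

### B. A fundamental lemma

A *late sequence* is a sequence of integer intervals $[s_n,t_n]$ with $s_n\to\infty$. Let $z_m=(\ell_m,\Gamma_m)$, and define its *degeneracy* $\deg_m z_m$ as follows.

- For a regular population, it is $1$ if $\Gamma_m=0$, and $0$ otherwise.
- For an entropic population, it is the number of pairs of equal entries of $\ell_m$.

In both cases $\deg_m$ is upper semicontinuous.

*Proposition 1:* Fix a population $m$.

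(a) For each possible value $\bar z$ of $z_m$ there is $\rho>0$ with the following property. Suppose that $z_m$ stays within $\rho$ of $\bar z$ on a late sequence, and that $z_m^{(t_n)}\to z$ with $\deg_m z=\deg_m\bar z$. Then
$$\limsup_n\ \langle\ell_m^{(t_n)},x_m^{(t_n)}-x_m^{(s_n)}\rangle\le0 .$$

(b) If $z_m^{(t)}$ converges, then $\Gamma_m^{(t)}\to0$.

Part (a) places no bound on the length of the intervals in any clock. Lemma 1 and Proposition 1 are proved in the Appendix.

## IV. CONVERGENCE GUARANTEES OF FULLY HETEROGENEOUS DSMD

### A. Almost sure convergence to $\mathcal X^\star$

*Theorem 1:* Under Assumptions 1 and 2, almost surely $f(x^{(t)})\to f^\star$, $\operatorname{dist}(x^{(t)},\mathcal X^\star)\to0$, and $\ell(x^{(t)})$ converges.

*Proof:* Define the *state* $Z(x)=(f(x),\ell(x),\Gamma_1(x),\dots,\Gamma_N(x))$. It ranges over a compact set $\mathcal Z$, and $Z^{(t+1)}-Z^{(t)}\to0$. Let $\deg Z=\sum_m\deg_mz_m$.

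Call $\Sigma\subset\mathcal Z$ *dissipative* if, for every late sequence on which the state stays in $\Sigma$,
$$\liminf_n\,(f^{(t_n)}-f^{(s_n)})\ge0\quad\Longrightarrow\quad Z^{(t_n)}-Z^{(s_n)}\to0.\tag{3}$$
Passing to subsequences gives two consequences for late intervals spent in such a set. First, $f$ rises by at most $o(1)$, since $f$ is a coordinate of $Z$. Second, a displacement of the state by at least a fixed $\omega>0$ forces $f$ to fall by a fixed $\delta>0$.

*Step 1: a compact set $\Sigma$ is dissipative if each of its points has a dissipative neighborhood in $\mathcal Z$.* Choose finitely many such neighborhoods and $\lambda>0$ so that every ball of radius $2\lambda$ centered in $\Sigma$ lies in one of them. Take a late sequence in $\Sigma$ satisfying the premise of (3). Cut each interval whenever the state has moved by at least $\lambda$ since the previous cut.

For large $n$, each piece lies in one of the neighborhoods. Each complete piece lowers $f$ by a fixed amount, and the final incomplete piece raises it by at most $o(1)$. So for large $n$ there is no complete piece. The whole interval then lies in one neighborhood, and (3) follows.

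*Step 2: every $\bar Z\in\mathcal Z$ has a dissipative neighborhood.* We use induction on $\deg\bar Z$. Let $B$ be a closed ball of $\mathcal Z$ around $\bar Z$, small enough that for every $m$, Proposition 1(a) applies and $\deg_m\le\deg_m\bar z_m$ on $B$. Put
$$A=\{Z\in B:\deg Z=\deg\bar Z\},\qquad B_\theta=\{Z\in B:\operatorname{dist}(Z,A)\ge\theta\}.$$
The set $A$ is closed, and each $\deg_m$ is constant on it. For $\theta>0$, the set $B_\theta$ is dissipative by the induction hypothesis and Step 1. (It is empty if $\deg\bar Z=0$.)

First consider a late sequence in $B$ with $\operatorname{dist}(Z^{(t_n)},A)\to0$. We have
$$f^{(t_n)}-f^{(s_n)}=\sum_m\langle\ell_m^{(t_n)},x_m^{(t_n)}-x_m^{(s_n)}\rangle-D_f(x^{(s_n)},x^{(t_n)}).\tag{4}$$
By Proposition 1(a) and convexity, each of the $N+1$ terms has nonpositive upper limit. Thus $f$ rises by at most $o(1)$.

If the premise of (3) also holds, every term tends to zero. Any limit point $(x,x')$ of $(x^{(s_n)},x^{(t_n)})$ then has $D_f(x,x')=0$. So $x$ minimizes $f-\langle\ell(x'),\cdot\rangle$ on $\mathbb R^d$, and $\ell(x)=\ell(x')$. The vanishing of the other terms gives $\Gamma_m(x)=\Gamma_m(x')$ and $f(x)=f(x')$. This proves (3) for such sequences.

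Now take any late sequence in $B$ satisfying the premise of (3). It suffices to prove the conclusion along a subsequence. We are done if the final states approach $A$, or if the intervals stay in a fixed $B_\theta$. In the remaining case we may assume that $\operatorname{dist}(Z^{(t_n)},A)\to3\theta>0$, while the minimum distance to $A$ over $[s_n,t_n]$ tends to zero.

Let $v_n$ be the first time from which the state stays in $B_\theta$ until $t_n$. The state moves by at least $\theta$ from $v_n$ to $t_n$, so $f^{(t_n)}\le f^{(v_n)}-\delta$ for a fixed $\delta>0$ and large $n$. By the discussion of (4), there is $\theta'\in(0,\theta)$ such that $f$ rises by at most $\delta/2$ on every sufficiently late interval in $B$ that ends within $2\theta'$ of $A$. Define $u_n\le v_n$ like $v_n$, using $\theta'$. Then
$$f^{(u_n)}\le f^{(s_n)}+\delta/2,\qquad f^{(v_n)}\le f^{(u_n)}+o(1),$$
the latter because $B_{\theta'}$ is dissipative. Hence $f^{(t_n)}\le f^{(s_n)}-\delta/2+o(1)$, contradicting the premise.

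*Step 3.* By Steps 1 and 2, $\mathcal Z$ is dissipative. So $f^{(t)}$ rises by at most $o(1)$ on late intervals, and being bounded, it converges. Then (3) shows that $Z^{(t)}$ is Cauchy. Proposition 1(b) and (1) give $f^{(t)}\to f^\star$, and compactness gives convergence to $\mathcal X^\star$. ∎

Differentiability cannot be dropped. Take $f=\max(x_1,x_2)$ on $[0,1]^2$, starting at $(1,1)$. Let the populations take turns, with turn $n\ge1$ consisting of $2^{n+1}$ subgradient steps of size $2^{-n-1}$. Assumption 2 holds. However, turn $n$ lowers $\min(x_1,x_2)$ by at most $2^{-n-1}$, so $f\ge1/2$ forever.

### B. The rate of convergence per round

We now take $\xi=0$, to isolate the effect of heterogeneity. Suppose that $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$, all populations are regular, and $0\le\eta_t^m\le\mu/L$. Put $\kappa=\Lambda/\mu\ge1$. A *round* is an interval $[s,t]$ with $\sum_{r=s}^{t-1}\eta_r^m\ge\mu/L$ for every $m$.

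We also consider *exact equilibration*, in which one population at a time moves to a minimizer of $f$ over its own set. There, a round is an interval in which every population has a turn, and we set $\kappa=1$.

Define
$$q_0=1,\qquad q_k=\frac{2^k}{1+q_{k-1}},\qquad p_k=1+q_k .$$
For $k\ge2$ we have $q_kp_{k-1}=2q_{k-1}p_{k-2}$, and therefore
$$\frac{q_k}{q_{k-1}}=\frac{2p_{k-2}}{p_{k-1}},\qquad 2p_{k-2}=q_k+\frac{q_k}{q_{k-1}}.\tag{5}$$
Induction gives $1\le q_k/q_{k-1}\le2$. It follows that $2p_{k-2}\ge p_k$ and $2^{(k-1)/2}\le q_k\le2^{(k+1)/2}$.

*Theorem 2:* Let $N\ge2$, and let $\Delta$ satisfy $\operatorname{diam}\mathcal X_m\le\Delta$ for all $m$ and $f(x^{(1)})-f^\star\le L\Delta^2$. After $K$ successive rounds of DSMD or of exact equilibration,
$$f(x^{(t)})-f^\star\le C(N,\kappa)\,L\Delta^2\,K^{-1/q_{N-2}} .$$

We treat DSMD first. Rescale so that $L=\Delta=\mu=1$. In this subsection, $c$ denotes positive constants depending only on $N$ and $\kappa$. We use the standard inequality [17, Theorem 2.1.5]
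$$\tfrac12\|\ell(x)-\ell(x')\|^2\le f(x')-f(x)+\langle\ell(x),x-x'\rangle.\tag{6}$$

Let $d_m^{(t)}=x_m^{(t+1)}-x_m^{(t)}$. Define the *energy* $E_m^{(t)}=-\langle\ell_m^{(t)},d_m^{(t)}\rangle$, and put $E^{(t)}=\sum_mE_m^{(t)}$. Drop the indices and write $x^+=x+d$. The optimality condition for (2) is
$$\eta\langle\ell,x^+-y\rangle\le\langle\nabla\psi(x^+)-\nabla\psi(x),y-x^+\rangle\qquad(y\in\mathcal X_m).$$
Taking $y=x$ gives $\|d\|^2\le\eta E$. For general $y$ and $\eta>0$, it gives $\langle\ell,x-y\rangle\le E+\kappa\|d\|\|x^+-y\|/\eta$. Consequently,
$$\|d\|\,\langle\ell,x-y\rangle\le E\,(\|d\|+\kappa\|x^+-y\|),\tag{7}$$
and if $\Gamma_m\ge\gamma$ with $0<\gamma\le1$, then
$$E\ge\frac{\gamma\|d\|}{2\kappa},\qquad E\ge\frac{\eta\gamma^2}{4\kappa^2}.\tag{8}$$
Since $\|d^{(t)}\|^2\le E^{(t)}$, smoothness and convexity yield
$$\tfrac12E^{(t)}\le f^{(t)}-f^{(t+1)}\le E^{(t)},\qquad\|\ell^{(t+1)}-\ell^{(t)}\|^2\le E^{(t)}.\tag{9}$$

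On an interval $[s,t]$, write $E_m$, $E$ and $\operatorname{len}_m$ for the sums of $E_m^{(r)}$, $E^{(r)}$ and $\|d_m^{(r)}\|$ over $s\le r<t$. If $\|\ell^{(r)}-g\|\le\theta$ throughout, then
$$|\langle g_m,x_m^{(s)}-x_m^{(t)}\rangle|\le E_m+\theta\operatorname{len}_m.\tag{10}$$
When $g=\ell^{(s)}$, this implies
$$\Gamma_m^{(s)}-\Gamma_m^{(t)}\le E_m+\theta(1+\operatorname{len}_m).\tag{11}$$

By (8), a population with a large gap cannot move cheaply. The next statement measures how cheaply the remaining $k$ populations can change the losses.

*Proposition 2:* Let $0<\omega\le1$, and let $S\subset\mathcal M$ have $k$ elements. Suppose that throughout $[s,t]$, every population outside $S$ has gap at least $\omega^{\min(q_k,2)}$. If $\max_{r\in[s,t]}\|\ell^{(r)}-\ell^{(s)}\|\ge\omega$, then $E\ge c\,\omega^{p_k}$.

The induction rests on the following lemma. While a large gap passes from one population to another, two populations are restrained at once.

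*Lemma 2:* Let $|S|=k\ge2$ and $0<\gamma\le1$, and assume Proposition 2 for $k-2$. Suppose that on $[s,t]$:

(i) all gaps outside $S$ are always at least $\gamma$;

(ii) at every time, some gap in $S$ is at least $\gamma$;

(iii) every gap in $S$ is below $\gamma/2$ at some time.

Then $E\ge c\,\gamma^{p_{k-2}}$.

*Proof:* Since $p_{k-2}\ge2$, we may assume $E\le\gamma^2/(1000\kappa)$. By (9) and (11), a single step then lowers a gap by at most $3\sqrt E\le\gamma/10$.

Choose $m\in S$ with $\Gamma_m^{(s)}\ge\gamma$, and let $u$ be the first time its gap is below $\gamma$. Then $\Gamma_m^{(u)}\ge0.9\gamma$, and some other $m'\in S$ has $\Gamma_{m'}^{(u)}\ge\gamma$. Let $v>u$ be the first subsequent time at which either gap is below $\gamma/2$. It exists by (iii).

On $[u,v]$ both gaps are at least $0.4\gamma$, so both lengths are at most $1$ by (8). One of the gaps falls by at least $0.4\gamma$, so (11) gives $\max_{r\in[u,v]}\|\ell^{(r)}-\ell^{(u)}\|\ge\gamma/10$. Apply Proposition 2 to $S\setminus\{m,m'\}$ with $\omega=\gamma/10$. ∎

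*Proof of Proposition 2:* We use induction on $k$. Shorten the interval so that $t$ is the first time with $\|\ell^{(t)}-\ell^{(s)}\|\ge\omega$. We may assume $E\le a\omega^{p_k}$ for a small constant $a$. By (9), any two loss vectors in the interval are then within $4\omega$ of each other. By (8), the total length of the populations outside $S$ is at most $2\kappa a\omega$.

For each $r\in[s,t]$, choose $r'\in\{s,t\}$ with $\|\ell^{(r)}-\ell^{(r')}\|\ge\omega/2$. From (6), (9) and (10),
$$\sum_{m\in S}\langle\ell_m^{(r)},x_m^{(r)}-x_m^{(r')}\rangle\ \ge\ \frac{\omega^2}8-(2+8\kappa)a\omega^2\ \ge\ \frac{\omega^2}{10}.\tag{12}$$

For $k=0$ this is impossible. For $S=\{m\}$, it shows that $\operatorname{len}_m>0$. Together with (7), it also gives $\|d_m^{(r)}\|\,\omega^2/10\le2\kappa E_m^{(r)}\operatorname{len}_m$. Summing over $r$ yields $E\ge\omega^2/(20\kappa)$, as required.

For $k\ge2$, put
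$$\gamma=\frac{\omega^2}{10k},\qquad\lambda=\frac{\omega^{q_k/q_{k-1}}}{20k}.$$
By (12), at every time some gap in $S$ is at least $\gamma$. Moreover $\lambda^{\min(q_{k-1},2)}\le\gamma/2$. For $k=2$ this is an equality, and for $k\ge3$ it follows from $q_k\ge q_{k-1}\ge2$.

Consider a subinterval over which the loss vector moves by at least $\lambda$. If some population in $S$ has gap at least $\gamma/2$ throughout it, its energy is at least $c\lambda^{p_{k-1}}$ by induction. Otherwise, its energy is at least $c\gamma^{p_{k-2}}$ by Lemma 2. By (5), both bounds are constant multiples of $\lambda\omega^{q_k}$.

Cut $[s,t]$ whenever the loss vector has moved by at least $\lambda$ since the previous cut, and let $n$ be the number of complete pieces. If the last step of a piece has energy $E'$, the displacement over that piece is at most $\lambda+\sqrt{E'}\le2\lambda+E'/\lambda$. Hence
$$\omega\le(2n+1)\lambda+E/\lambda\le2n\lambda+\omega/40+20ka\,\omega .$$
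For small $a$ this gives $n\ge\omega/(4\lambda)$, so $E\ge c\,\omega^{1+q_k}$. ∎

*Proof of Theorem 2:* Let $\varepsilon_j\le1$ be the error at the end of round $j$, and put $\gamma=\varepsilon_j/N$. By (1), at every time in that round some gap is at least $\gamma$. If one population has gap at least $\gamma/2$ throughout, then (8) gives $E\ge c\gamma^2$. Otherwise Lemma 2 applies with $S=\mathcal M$. In either case,
$$\varepsilon_{j-1}-\varepsilon_j\ge c\,\varepsilon_j^{1+q_{N-2}} .$$
Thus at most $1+\varepsilon^{-q_{N-2}}/c$ rounds end with error in $[\varepsilon,2\varepsilon)$. Summing over dyadic values of $\varepsilon$ proves the bound.

For exact equilibration, define $E^{(t)}=2(f^{(t)}-f^{(t+1)})$. Then (9) follows from (6) and optimality of the move. A population has zero gap after its turn, and a turn taken with gap at least $\gamma/2$ lowers $f$ by at least $\gamma^2/8$.

The populations outside $S$ therefore do not move, nor do $m,m'$ during the steps considered in Lemma 2. For these populations, the length bounds and (10), (11) hold trivially. In the case $k=1$, (12) keeps the remaining gap positive, so that population does not move either, which contradicts (12). Finally, no gap stays positive for a whole round. The rest of the proof is unchanged. ∎

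## V. WORST-CASE EXAMPLES

*Theorem 3:* For each $N\ge2$ there is $c_N>0$ with the following property. For every $K\ge1$ there are a product of $N$ probability simplexes, a convex $f$ with $1$-Lipschitz gradient, a starting point with $f(x^{(1)})-f^\star\le1$, and rates $\eta_t^m\in\{0,1\}$ such that noiseless Euclidean DSMD satisfies
$$f(x^{(t)})-f^\star\ge c_NK^{-1/q_{N-2}}$$
after $K$ rounds. The same potential gives the same bound for exact equilibration in a suitable order.

We first construct the order of moves and then fit a potential to it. In this section, $c$, $C$ and the constants in $\asymp$ depend only on $N$. It suffices to treat large $K$.

### A. The schedule

A *word* is a real interval with finitely many marked points, each labeled by a population. We define a word $W_k(\delta,a)$ of *level* $k$, *budget* $\delta\in\{1,\frac12,\frac14,\dots\}$ and *head* $a\ge k$. Its set of labels will be $\{1,\dots,k-1\}\cup\{a\}$.

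The word $W_1(\delta,a)$ has length $\sqrt\delta$ and a single mark, labeled $a$, at its midpoint.

For $k\ge2$, let $\delta'$ be the largest power of two not exceeding $\delta^{2p_{k-2}/p_k}$. Note that $\delta'\le\delta$. The word $W_k(\delta,a)$ is a concatenation of words of level $k-1$, its *children*. Their heads alternate $k-1,a,k-1,a,\dots$, and their budgets are
$$\delta,\ \tfrac\delta2,\ \dots,\ 2\delta',\ \underbrace{\delta',\dots,\delta'}_{b\text{ times}},\ 2\delta',\ \dots,\ \tfrac\delta2,\ \delta .$$
The two geometric portions are empty if $\delta'=\delta$. We take $b=2\delta/\delta'$ if $k=2$, and $b=2\delta/\delta'+1$ if $k\ge3$.

Choose a budget $\delta_0$ such that $\varepsilon:=\delta_0^{1/p_{N-2}}\asymp K^{-1/q_{N-2}}$. Then $K\delta_0\asymp\varepsilon$. The full schedule concatenates $4K$ *top words* of level $N-1$ and budget $\delta_0$, with heads alternating between $N-1$ and $N$. It has four properties.

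1. *A word of level $k$ and budget $\delta$ has length $\asymp\delta^{1/p_k}$, and the budgets of its level-one subwords have sum $\asymp\delta$.* The children's budgets sum to between $2\delta$ and $7\delta$. By induction and (5), the middle children have total length $\asymp(\delta/\delta')\,\delta'^{1/p_{k-1}}\asymp\delta^{1-q_k/p_k}=\delta^{1/p_k}$. The others contribute $\mathcal O(\delta^{1/p_{k-1}})$, which is no larger in order.

2. *Adjacent subwords of the same level have budgets within a factor of two.* This holds for siblings, and the first and last children inherit their parent's budget.

3. *Three consecutive subwords of the same level never all have the same head, and consecutive marks have different labels.* Among three consecutive subwords, two are adjacent siblings or adjacent top words. Also, every level-two word starts with label $1$ and ends with its head.

4. *In a word of level $k$ and budget $\delta$, marks with label at least $k$ lie at distance at least $c\,\delta^{1/p_{k-1}}$ from both ends.* For $k\le2$, all marks are at distance at least $\sqrt\delta/2$. For $k\ge3$, the end children have budget $\delta$ and contain only labels below $k$.

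Let the marks be $s_0<\dots<s_n$, with labels $m_0,\dots,m_n$, and put $h_i=s_i-s_{i-1}$. Then $h_i\asymp h_{i+1}$, $h_i\le\varepsilon$ and $\sum_ih_i^2\asymp\varepsilon$. Define
$$\phi_m(s)=\min\big\{\varepsilon,\ \operatorname{dist}(s,\{s_i:m_i=m\})\big\}.$$

*Lemma 3:* For $i\ne j$ there is an index $l\ne j$ between $j$ and $i$, possibly equal to $i$, such that
$$\phi_{m_l}(s_j)\ge c\min\{|s_i-s_j|^2,\varepsilon\}.$$

*Proof:* Let $V_k$ be the subword of level $k$ containing $s_j$, and let $\delta_k$ be its budget. Say that level $k\ge2$ is *passed* if at least two whole subwords of level $k$ lie between $V_k$ and $s_i$. Level one is always considered passed.

For each passed level $k$, there is an admissible $l$ such that all marks labeled $m_l$ are at distance at least $c\,\delta_k^{1/p_{k-1}}$ from $s_j$. For $k=1$, take the neighboring mark. For $k\ge2$, property 3 shows that one of the two subwords following $V_k$ in the direction of $s_i$ has a head different from that of $V_k$. This label is at least $k$ and does not occur in $V_k$, so properties 2 and 4 give the distance bound.

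Let $k$ be the largest passed level. If $k=N-1$, the bound is $c\varepsilon$. Otherwise $|s_i-s_j|\le C\delta_{k+1}^{1/p_{k+1}}$ by properties 1 and 2, while $\delta_k\ge\frac12\delta_{k+1}^{2p_{k-1}/p_{k+1}}$ by construction. Hence $\delta_k^{1/p_{k-1}}\ge c|s_i-s_j|^2$. ∎

### B. The potential

*Proof of Theorem 3:* Give each population the simplex with vertices $\mathbf e_0,\dots,\mathbf e_{n+1}$. Let $\nu_m(i)=\#\{1\le l\le i:m_l=m\}$, and define $X_i$, $w_i$ and $g_i$ by their blocks:
$$X_{i,m}=\mathbf e_{\nu_m(i)},\qquad w_{i,m}=\mathbf e_{\nu_m(i)}-\mathbf e_{\nu_m(i)+1},\qquad g_{i,m}=\phi_m(s_i)\,w_{i,m}.$$
Thus $X_i$ is obtained from $X_{i-1}$ by moving population $m_i$ to its next vertex. We have
$$\|g_i-g_j\|\le C\min\{|s_i-s_j|,\varepsilon\}.\tag{13}$$
Indeed, $\phi_m$ is $1$-Lipschitz and bounded by $\varepsilon$. If $w_{i,m}\ne w_{j,m}$, then $\phi_m$ also vanishes somewhere between $s_i$ and $s_j$.

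For a small constant $\alpha>0$, put
$$F_j=-\alpha\sum_{l=1}^jh_l^2,\qquad A_j(x)=F_j+\langle g_j,x-X_j\rangle .$$
The number $\langle w_{j,m},X_{j,m}-X_{i,m}\rangle$ is zero if $X_{i,m}=X_{j,m}$, and at least one otherwise. Therefore $A_j(X_i)\le F_j$, and
$$A_j(X_i)\le F_j-\phi_{m_l}(s_j)\qquad\text{if } j<l\le i\ \text{ or }\ i<l\le j.\tag{14}$$

Fix $i\ge1$. Since $\phi_{m_i}(s_i)=0$, we have $A_i=F_i$ on the segment $I_i=[X_{i-1},X_i]$. For $j\notin\{i-1,i\}$, let $r=\max(|s_j-s_{i-1}|,|s_j-s_i|)$. We claim that
$$A_i-A_j\ge c\min\{r^2,\varepsilon\}\quad\text{on }I_i.\tag{15}$$
It is enough to check the two endpoints.

- If $j\le i-2$, apply Lemma 3 to the pair $(i-1,j)$, noting that $s_{i-1}-s_j\asymp r$, and use (14). Since $F_j-F_i\le\alpha\min\{r^2,C\varepsilon\}$, the claim holds for small $\alpha$.
- If $j\ge i+2$, apply Lemma 3 to the pair $(i+1,j)$, noting that $s_j-s_{i+1}\asymp r$. Then use (14) and $F_j\le F_i$.
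- If $j=i+1$, then $A_i-A_j\ge F_i-F_{i+1}=\alpha h_{i+1}^2\ge cr^2$.

By (13) and (15), there is a constant $L\ge1$, depending only on $N$, such that
$$A_j(x)+\frac{\|g_j-g\|^2}{2L}<A_i(x)\quad\text{for }x\in I_i,\ g\in[g_{i-1},g_i],\ j\notin\{i-1,i\}.\tag{16}$$

For each $i\ge1$, now replace the zero block $g_{i,m_i}$ by $\theta w_{i-1,m_i}$, and redefine $A_i$ accordingly. For sufficiently small $\theta\in(0,\varepsilon^2]$, the strict inequalities (16) persist. Since $m_{i-1}\ne m_i$, block $m_i$ of both $g_{i-1}$ and $g_i$ is now a positive multiple of $w_{i-1,m_i}$.

For probability vectors $\pi$, write $g_\pi=\sum_j\pi_jg_j$. Following the conjugate approach to interpolation of [19], define
$$f(x)=\max_\pi\ \sum_j\pi_j\Big(A_j(x)+\frac{\|g_j\|^2}{2L}\Big)-\frac{\|g_\pi\|^2}{2L}.$$
This is the conjugate of the sum of $\|\cdot\|^2/(2L)$ and a polyhedral convex function. So $f$ is convex with $L$-Lipschitz gradient, and $\nabla f(x)=g_\pi$ for any maximizer $\pi$.

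The maximand is concave in $\pi$. Its $j$th partial derivative is $A_j(x)+\|g_j-g_\pi\|^2/(2L)$, up to a term independent of $j$. For $x\in I_i$, (16) therefore shows that the best $\pi$ supported on $\{i-1,i\}$ is a global maximizer. Hence, on $I_i$,
$$\ell_{m_i}(x)=\beta(x)\,w_{i-1,m_i},\qquad\inf_{I_i}\beta>0.\tag{17}$$

Start at $X_0$. For $i=1,\dots,n$ in turn, let only population $m_i$ update. By (17), projected gradient steps of any fixed positive size move along $I_i$, and a step that overshoots is projected to $X_i$. So play reaches $X_i$ in finitely many steps. Applied at $X_i$, (17) also shows that $X_i$ is the unique minimizer of $f$ over block $m_i$. Exact equilibration thus visits the same vertices.

Every two consecutive top words contain all $N$ labels. Let $i$ be the last mark of top word number $2K+1$. At least $K$ rounds have been completed when play reaches $X_i$. The remaining $2K-1$ top words give $F_i-F_n\ge cK\delta_0\ge c\varepsilon$.

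Since $\|g_j\|\le C\varepsilon$, we have $\max_jA_j\le f\le\max_jA_j+C\varepsilon^2$. Also $\max_jA_j(X_n)\le F_{n-1}\le F_n+\varepsilon^2$, by (16) and the definition of $A_{n-1}$. Consequently, for large $K$,
$$f(X_i)-f^\star\ge f(X_i)-f(X_n)\ge F_i-F_n-C\varepsilon^2\ge c\,\varepsilon .$$
Finally, $\|\nabla f\|\le C\varepsilon$ gives $f(X_0)-f^\star\le1$. Dividing $f$ by $L$ completes the proof. ∎

The lower bound persists for positive nonincreasing rates. Block minimizers depend upper semicontinuously on the other blocks, so sufficiently long turns follow $X_0,\dots,X_n$ to any prescribed accuracy. In each turn, let the mover keep its current rate for long enough, and lower the other rates until their effect during that turn is negligible.

## VI. CONCLUSION

Coordination of learning rates is unnecessary for convergence in stochastic routing games. It does affect the speed. For smooth convex potentials, the exact worst-case error after $K$ rounds has order $K^{-1/q_{N-2}}$, so each additional pair of populations roughly squares the number of rounds required.

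The rate theorems concern exact losses. The upper bound covers all routing games with Lipschitz costs. The matching examples are general convex potential games on simplexes whose dimension grows with $K$, and we have not shown that they can be realized with separable edge costs. Whether separability improves the network-independent exponent remains open.

## APPENDIX

We omit the population index throughout.

### A. Proof of Lemma 1

Under Assumption 2(i), the first two series are local martingales with finite predictable quadratic variation. The third has nonnegative terms with summable conditional expectations. All three converge almost surely.

Under Assumption 2(ii), the Borel–Cantelli lemma gives $\|\xi^{(t)}\|^2\le2\sigma^2\ln t$ eventually. Thus $\eta_t\|\hat\ell^{(t)}\|^2\to0$, which handles the third sum.

For the other two, fix $\zeta,\theta>0$ and replace $\eta_r$ in the summands by $\eta_r\mathbf 1\{\eta_r\ln r\le\theta\}$. Almost surely, this changes only finitely many terms. Membership of an index in the window starting at $s$ is predictable, and the squared weights in that window sum to at most $T\theta/\ln s$. By the maximal Azuma inequality for conditionally sub-Gaussian increments, the probability that any partial sum has norm above $\zeta$ is at most $Cs^{-c\zeta^2/(T\theta)}$. This is summable in $s$ for small $\theta$. Apply Borel–Cantelli, with $\zeta$ and $T$ ranging over the positive rationals. ∎

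### B. Proof of Proposition 1

Let $T_n=\sum_{r=s_n}^{t_n-1}\eta_r$. Write $\bar z=(\bar\ell,\bar\Gamma)$, and let $g$ be the loss component of $z$.

*Regular populations.* If $\bar\Gamma=0$, then $z$ has zero gap. The inner product in (a) is at most $\Gamma^{(t_n)}$, which tends to zero.

Suppose $\bar\Gamma=2\gamma>0$, and take $\rho\le\gamma$. On the intervals, $\Gamma^{(r)}\ge\gamma$ and $\|\ell^{(r)}-g\|\le2\rho$. Let $X_n(u)$, for $u\ge0$, be the step function that spends time $\eta_r$ at $x^{(r)}$ for $r=s_n,\dots,t_n-1$, and equals $x^{(t_n)}$ for $u\ge T_n$. The standard mirror descent inequality ([16, Lemma 2.1], [13, eq. (11)]) states that for all feasible $y$,
$$D_\psi(y,x^{(r+1)})-D_\psi(y,x^{(r)})\le\eta_r\langle\hat\ell^{(r)},y-x^{(r)}\rangle+\frac{\eta_r^2}{2\mu}\|\hat\ell^{(r)}\|^2 .$$
Summing, and using Lemma 1 and $\eta_r\to0$, we obtain
$$D_\psi(y,X_n(v))-D_\psi(y,X_n(u))\le\int_u^v\big(\langle g,y-X_n\rangle+2\rho\|y-X_n\|\big)+o(1).\tag{18}$$
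The error is uniform in $y$ and in $u\le v\le T_n$, for $v$ bounded.

Taking $y=X_n(u)$ gives $\|X_n(v)-X_n(u)\|^2\le C(v-u)+o(1)$. Thus every subsequence has a further subsequence along which $T_n\to T\in[0,\infty]$ and $X_n$ converges locally uniformly to a continuous path $X$. Up to time $T$, this path satisfies (18) with no error term.

Put $h=\max_{[u,v]}\|X-X(u)\|$. The choice $y=X(u)$ gives $\mu h^2/2\le C(v-u)h$. So $X$ is Lipschitz, and so is $Y=\nabla\psi(X)$. Differentiating the limiting inequality wherever both paths are differentiable gives
$$\langle\dot Y+g,X-y\rangle\le2\rho\|X-y\|\qquad\text{for all feasible }y.\tag{19}$$

Taking $y=X(u-\tau)$, dividing by $\tau$ and letting $\tau\downarrow0$ yields
$$\langle g,\dot X\rangle\le2\rho\|\dot X\|-\mu\|\dot X\|^2 .$$
Next take $y$ to minimize $\langle g,y\rangle$, and let $\Delta$ be the diameter of the feasible set. Then $\langle g,X-y\rangle\ge\gamma-2\rho\Delta$, and (19) gives $\Lambda\|\dot X\|\ge\gamma/\Delta-4\rho$.

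Choose $\rho$ small enough that this forces $\|\dot X\|\ge4\rho/\mu$. Then $\langle g,\dot X\rangle\le-8\rho^2/\mu$ almost everywhere on $(0,T)$. Since $X$ is bounded, $T$ is finite, and $\langle g,X(T)-X(0)\rangle\le0$. This proves (a).

For (b), suppose that $z^{(t)}\to\bar z$ with $\bar\Gamma>0$. Since $\sum_t\eta_t=\infty$, we can choose a late sequence with $T_n\to\infty$. This contradicts the finiteness of $T$.

*Entropic populations.* Group the paths into classes on which $\bar\ell$ is constant. Choose $\gamma>0$ so that distinct entries of $\bar\ell$ differ by at least $\gamma$, and let $\rho=\gamma/4$. Within distance $\rho$ of $\bar\ell$, the classes keep their strict order. Equality of degeneracies therefore forces $g$ to be constant on each class.

Write $x=x^{(s_n)}$ and $x'=x^{(t_n)}$. If path $i$ belongs to a costlier class than path $j$, the exponential weights formula gives
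$$\ln\frac{x'_ix_j}{x'_jx_i}=-\sum_{r=s_n}^{t_n-1}\eta_r\big(\hat\ell_i^{(r)}-\hat\ell_j^{(r)}\big)\le-\frac\gamma2T_n+o(1)(1+T_n)\le o(1).\tag{20}$$
Here we applied Lemma 1 on successive windows of total rate between $1$ and $2$, and on a final shorter window. With $R$ the mass of the population, it follows that
$$R\,\langle g,x'-x\rangle=\sum_{i,j:\ g_i>g_j}(g_i-g_j)(x'_ix_j-x'_jx_i)\le o(1),$$
which proves (a).

For (b), apply the first bound in (20) with a fixed, sufficiently late starting time, and let the final time tend to infinity. The mass outside the cheapest class tends to zero, and so does the gap. ∎
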